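# State space models express $n$-gram languages with sublinearly many neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** State space models (SSMs) are a widely used architecture for language modelling, and $n$-gram models are a basic test of their expressive power. Nandakumar, Qu, Mi and Liu showed that a one-layer SSM can reproduce any $n$-gram model using one hidden neuron per context. We determine the optimal number of neurons for the same architecture. Suppose that the model has $K$ contexts and $R\ge 2^n$ non-zero next-word probabilities, and that the embedding has dimension $e$. For every $n\ge3$, the worst-case width is
$$\Theta\Big(\min\Big\{K,\ \frac Re+\frac{R^{1-1/n}}{n}\Big\}\Big),$$
with absolute constants. In particular, with a large enough embedding, $O(R^{2/3})$ neurons express every trigram model, whatever its vocabulary. We also show that the width needed for an individual set of rules is governed by its degeneracy as a hypergraph.

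## 1 Introduction

State space models update their hidden state linearly, which makes them efficient to train and to run [12]. It is therefore useful to know how large that state must be for a given prediction task. The $n$-gram models are a natural first case, since their predictions come from a finite table.

Nandakumar et al. [16, Theorem 4.1] proved that an $n$-gram model with context set $\mathcal P$ can be matched on its language, to any accuracy, by an SSM with $|\mathcal P|$ hidden neurons and any embedding dimension. Their bound is the same whether a context has two possible successors or thousands, and it does not improve as the embedding grows. However, tables collected from text are very sparse, and embeddings typically have hundreds of coordinates.

In this paper we show that these two features together give a polynomial saving, and we find its exact order. Our contributions are the following.

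- We construct an SSM of width $O(\min\{K,\ R/e+R^{1-1/n}/n\})$, where $K\le|\mathcal P|$. It is accurate on every input of length at least $n-1$, including inputs outside the language.
- We prove a matching lower bound for all $n\ge3$, $K$, $R$ and $e$. It persists, up to a logarithm, at the fixed accuracy $1/4$.
- For fixed $n$, we determine the width needed for each individual rule set up to a logarithm. The gap is a constant when the degeneracy is at least a fixed power of the vocabulary size.
- We extend the construction to back-off models and to recurrent neural networks (RNNs).

Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 states the results and outlines the proofs, and Section 5 discusses limitations. Complete proofs are in Appendix A.

## 2 Related work

**Neural networks and $n$-gram models.** The closest result is the bound $|\mathcal P|$ of [16]. We take from that paper the architecture and the use of a nilpotent transition matrix to limit the context window. Transformers can represent $n$-gram models [20], SSMs can model star-free languages [17], and RNNs with $O(|Q||\Sigma|)$ neurons can simulate probabilistic automata with states $Q$ and alphabet $\Sigma$ [21]. Much smaller RNNs suffice when the probabilities are assumed to be compatible with a compact encoding of the state [19]. Our work allows arbitrary probabilities and obtains a width sublinear in their number.

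**Memorization capacity.** Madden, Fox and Thrampoulidis [14] show that $\Theta(Kd)$ parameters are necessary and sufficient for a transformer to fit arbitrary distributions over $d$ words on $K$ contexts. Their construction also uses about one neuron per context. Baum [2] and Bubeck et al. [6] store several points with a few neurons by isolating them on a hyperplane, and our Lemma A.1 is the four-neuron device of [6]. Their width bounds concern scalar labels and points in general position. Our outputs are distributions, and contexts that share words are far from general position. To group the contexts we use a theorem of Frankl and Pach [10] from extremal set theory.

**Sparse outputs and the softmax bottleneck.** A polynomial of degree $2s$ can single out any $s$ points on a line. This fact underlies neighbourly polytopes [11], sign-rank bounds for sparse matrices [1], and exact embeddings of graphs of bounded degree or arboricity [8, 9]. Recent work studies the dimension that a softmax layer needs for distributions with small support [3, 22]. In these results the vector attached to each input is chosen freely. We use the same polynomial idea, but must also compute all these vectors from the context with one layer, which is the dominant cost.

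## 3 Preliminaries on language modelling

### 3.1 $n$-gram language models

Let $\mathcal W=\{1,\dots,d\}$ be the vocabulary. Let $\mathcal V=\mathcal W\cup\{\emptyset\}$, where the unknown token $\emptyset$ is identified with $d+1$. Throughout, $n\ge2$, $r=n-1$ and $[q]=\{1,\dots,q\}$.

**Definition 3.1.** An *$n$-gram model* $f$ assigns a distribution $f(\cdot\mid w)$ on $\mathcal V$ to each context $w\in\mathcal V^r$. On a longer input it uses the last $r$ tokens. A *rule* of $f$ is a pair $(w,a)\in\mathcal V^r\times\mathcal W$ with $f(a\mid w)>0$. The *contexts of $f$* are those occurring in a rule. All other contexts predict $\emptyset$. ∎

In [16], every context outside $\mathcal P$ predicts $\emptyset$, so the model has at most $|\mathcal P|$ contexts in our sense. Note that our rules are $n$-tuples.

**Definition 3.2.** The *vertices* of a tuple $u$ are the pairs $(k,u_k)$. The *degeneracy* of a non-empty set $\mathcal G\subset\mathcal V^r\times\mathcal W$ is the largest $\kappa$ for which there is a non-empty $\mathcal H\subset\mathcal G$ such that every vertex occurring in $\mathcal H$ lies in at least $\kappa$ members of $\mathcal H$. ∎

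### 3.2 State space language models

**Definition 3.3** ([16]). A *state space language model* of width $m$ and embedding dimension $e$ consists of an injective map $E:\mathcal V\to\mathbb R^e$, matrices $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times e}$, $C\in\mathbb R^{(d+1)\times m}$, and a bias $b\in\mathbb R^m$. On input $(w_1,\dots,w_T)$ it computes
$$h_0=0,\qquad h_i=Ah_{i-1}+BE(w_i),$$
and outputs $\operatorname{softmax}(C\sigma(h_T+b))$. Here $\sigma$ is the ReLU function. ∎

**Definition 3.4.** Such a model is *$\epsilon$-equivalent* to $f$ if the two output distributions are at $L_1$ distance less than $\epsilon$ on every input of length at least $r$. Let $m_e(f)$ be the least width $m\ge1$ at which $\epsilon$-equivalent models of embedding dimension $e$ exist for every $\epsilon>0$. Let $m(f)=\min_e m_e(f)$. ∎

This equivalence implies the one in [16], which is tested only on prefixes of sentences in a language.

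## 4 Main results

### 4.1 Statement: overview

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $K,R,e$ be positive integers, and put*
$$\mu=\min\Big\{K,\ \frac Re+\frac{R^{1-1/n}}n\Big\}.$$

*(a) If $R\ge2^n$, every $n$-gram model $f$ with at most $K$ contexts and at most $R$ rules has $m_e(f)\le c_1\mu$.*

*(b) If $n\ge3$, there is an $n$-gram model $f$ with at most $K$ contexts and at most $R$ rules such that $m_e(f)\ge c_2\mu$. There is also one for which $\frac14$-equivalence requires width at least $c_2\mu/\log(2+\mu)$.*

The lower bounds hold even if the only inputs tested are the contexts of $f$. They therefore also apply to the weaker equivalence of [16].

Part (a) follows from two explicit bounds, which hold without the assumption $R\ge2^n$. The first is $m_e(f)\le4K+1$. The second is that, for every integer $1\le t\le e$,
$$m_e(f)\le\frac{4(2R+K)}t+4\binom{n+t-2}{n-1}+(n-2)t+1.\tag{1}$$

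Suppose that contexts have a bounded number of successors on average. Then the theorem replaces $|\mathcal P|$ by $O(|\mathcal P|^{1-1/n}/n)$ once $e\ge nR^{1/n}$. Even for the full table, where $K=d^{n-1}$ and $R=d^n$, it saves a factor of order $n$. When $e=1$, it shows that the bound of [16] has the optimal order.

**Example.** Take a trigram model with $3\cdot10^8$ contexts and $10^9$ rules, and let $e=t=1000$. Then (1) gives fewer than $1.13\cdot10^7$ neurons, compared with at least $3\cdot10^8$ in [16].

Our second theorem concerns individual rule sets. Let $m(\mathcal G)$ be the maximum of $m(f)$ over all models $f$ with rule set $\mathcal G$.

**Theorem 4.2.** *Every non-empty rule set $\mathcal G$ of degeneracy $\kappa$ satisfies*
$$\frac\kappa n\ \le\ m(\mathcal G)\ \le\ c(n)\,\kappa\Big(1+\frac{\log d}{\log2\kappa}\Big),$$
*where $c(n)$ depends only on $n$. The dependence on $d$ cannot be removed: for arbitrarily large $d$, there are trigram rule sets with $\kappa\le2$ and $m(\mathcal G)\ge\frac1{12}\log_2d$.*

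Thus, for fixed $n$ and $\delta>0$, we have $m(\mathcal G)=\Theta(\kappa)$ whenever $\kappa\ge d^\delta$.

### 4.2 Proof: construction of the state space model

We first reduce the problem to one about functions of a fixed window.

**Definition 4.3.** Let $\mathcal A_t$ be the space of functions $\ell(w)=\sum_{k=1}^rp_k(w_k)$ on $\mathcal V^r$, where the $p_k$ are real polynomials of degree at most $t$. A *unit of degree $t$* is a function $\sigma\circ\ell$ with $\ell\in\mathcal A_t$. A *window network* of degree $t$ with $M$ units is a function
$$z(w,a)=\sum_{j=1}^MC_j(a)\,\sigma(\ell_j(w)),\qquad \ell_j\in\mathcal A_t,$$
where the real numbers $C_j(a)$ are arbitrary.

For functions $z,y$ with a common domain, we say that $z$ *fits $y$ on $T$* if $z=y$ on $T$ and $z\le y$ elsewhere. A rule set $\mathcal G$ is *$(M,t)$-storable* if every $y:\mathcal V^r\times\mathcal W\to\mathbb R$ vanishing off $\mathcal G$ is fitted on $\mathcal G$ by a window network of degree $t$ with at most $M$ units. ∎

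When $t\ge d$, the $p_k$ are arbitrary functions on $\mathcal V$. We ask only for an inequality off $\mathcal G$ because a word of probability zero just needs a very negative logit.

**Proposition 4.4.** *If the rule set of $f$ is $(M,t)$-storable and $e\ge t$, then*
$$m_e(f)\le\min\{M+1+(r-1)t,\ r(M+1)\}.$$

### 4.3 Proofs: on the memorization of sparse tables

**Proposition 4.5.** *For every $t\ge1$, a set of $R$ rules on $K$ contexts is $(M,t)$-storable with*
$$M=\frac{4(2R+K)}t+4\binom{r+t-1}r.$$

Call a set $F\subset\mathcal V^r$ *irredundant* if each member has a vertex that belongs to no other member. The proof combines three facts.

1. Four units can write arbitrary numbers on an irredundant set of size $t$, and zero on every other context.
2. Every sufficiently large set of contexts contains such a set.
3. If the $j$-th group of four units has output vector $(a^j)_{a\in\mathcal W}$, then a context with $s$ rules can be served by *any* $2s+1$ groups.

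The third fact lets us group the contexts without looking at which words they predict.

**Proposition 4.6.** *A rule set of degeneracy $\kappa$ is $(M,d)$-storable with $M=O_n\big(\kappa(1+\log d/\log2\kappa)\big)$.*

Here each rule is assigned to one of its $n$ vertices, so that no vertex receives more than $\kappa$ rules. Rules assigned to a context word are stored in the input weights. Rules assigned to the predicted word are stored in the output weights, using a shared family of hash features.

### 4.4 Proofs: on the context window

**Proposition 4.7.**

*(i) Let $e\ge t$. A window network of degree $t$ with $M$ units, applied to the last $r$ tokens, is computed by the logits of an SSM with embedding dimension $e$, width $\min\{M+(r-1)t,\ rM\}$ and $A^r=0$.*

*(ii) Every model $f$ with $K$ contexts has $m_e(f)\le4K+1$ for all $e\ge1$.*

Part (i) uses a shift register. Part (ii) encodes the history as the digits of one real number.

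### 4.5 Extensions to back-off models and recurrent neural networks

Smoothed models have full support, but are still described by sparse tables. A *back-off model* [13] is a model $f=f_r$ built from strictly positive distributions $f_k(\cdot\mid u)$ on $\mathcal V$, for $u\in\mathcal V^k$ and $0\le k\le r$. For $k\ge1$ these satisfy
$$f_k(a\mid u)=\gamma(u)\,f_{k-1}(a\mid u_2,\dots,u_k),\qquad\gamma(u)>0,$$
except at certain *stored* pairs $(u,a)$.

**Proposition 4.8.** *Let $n\ge3$ and $e\ge d$. A back-off model with $N$ stored pairs is represented exactly by an SSM of width at most $12(d+1)^{1/r}N^{1-1/r}+nd$.*

This bound and (1) also hold for RNNs with update $h_i=\sigma(Ah_{i-1}+BE(w_i)+b)$ and logits $Ch_i$. See Appendix A.5.

## 5 Discussion: limitations and further directions

**Precision and training.** Our results count neurons. The constructions use large real weights, and we make no claim that gradient descent finds them. The trade-off between width and precision remains open.

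**Remaining gaps.** Theorem 4.1 does not determine the dependence on $n$ when $R<2^n$. At fixed accuracy, our bounds differ by a logarithm. In Theorem 4.2, we do not know whether the multiplicative logarithm can be replaced by an additive polylogarithmic term.

**Deeper and selective models.** The lower bounds use the fact that each pre-activation is a sum of contributions from single tokens. They do not apply to several layers, or to the input-dependent transitions of [12].

## 6 Conclusion

We have found the worst-case width that a one-layer state space model needs to express an $n$-gram model, up to an absolute constant. One neuron per context is the right order for scalar embeddings. For sparse tables, the width then falls in inverse proportion to the embedding dimension until it reaches $R^{1-1/n}/n$. For a particular rule set, it is governed by the densest part of the table.

## Appendix A

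### A.1 On the memorization of sparse tables

**Lemma A.1** (cf. [6]). *For $g,v\in\mathcal A_t$, the function $v\cdot\mathbf 1[g=0]$ is a linear combination of four units of degree $t$.*

*Proof.* Choose $c>\max|v|$. Since $\mathcal V^r$ is finite, we can rescale $g$ so that $|g|\ge2c$ wherever $g\ne0$. Consider
$$\sigma(g+v+c)-\sigma(g+c)-\sigma(g+v-c)+\sigma(g-c).$$
Where $g=0$, this equals $v$. Where $g\ge2c$, all four arguments are non-negative and the terms cancel. Where $g\le-2c$, all four terms vanish. ∎

**Lemma A.2.** *Let $F\subset\mathcal V^r$ be irredundant, and suppose that $t\ge\min\{|F|,d\}$. Then every function on $\mathcal V^r$ vanishing off $F$ is a linear combination of four units of degree $t$.*

*Proof.* For any context $x$, at most $t+1$ tokens occur in each position of $F\cup\{x\}$. By polynomial interpolation, every linear combination of constants and indicators $\mathbf 1[w_k=\alpha]$ therefore agrees on $F\cup\{x\}$ with a member of $\mathcal A_t$.

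For $u\in F$, choose a vertex of $u$ belonging to no other member of $F$. Let $\chi_u(w)$ indicate that $w$ has this vertex. On $F$, the function $\chi_u$ is the indicator of $u$. Hence some $v\in\mathcal A_t$ takes the prescribed values on $F$.

Next let $x\notin F$. We find a combination of indicators that vanishes on $F$ but not at $x$.

- If $\sum_u\chi_u(x)\ne1$, take $\sum_u\chi_u-1$.
- Otherwise exactly one $u$ has $\chi_u(x)=1$. Choose $k$ with $x_k\ne u_k$, and put $\psi(w)=\mathbf 1[w_k=x_k]$. Take $\psi-\sum_{u'\in F}\psi(u')\chi_{u'}$, whose value at $x$ is $1-\psi(u)=1$.

By the first paragraph, some $g_x\in\mathcal A_t$ vanishes on $F$ but not at $x$. A generic linear combination $g$ of the finitely many $g_x$ vanishes exactly on $F$. Now apply Lemma A.1. ∎

**Lemma A.3** (Frankl and Pach [10]). *A set $X$ of more than $\binom{r+t-1}r$ contexts has an irredundant subset of size $t$.*

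*Proof.* We include the argument for completeness. Bollobás's theorem [5] states that if $|P_i|\le p$ and $|Q_i|\le q$, and $P_i$ is disjoint from $Q_j$ exactly when $i=j$, then there are at most $\binom{p+q}p$ pairs $(P_i,Q_i)$.

Suppose that $X$ has no irredundant subset of size $t$. For $w\in X$, let $P_w$ be its set of $r$ vertices. Let $Q_w$ be an inclusion-minimal set that avoids $P_w$ and meets $P_u$ for every other $u\in X$. Such a set exists because $P_u\not\subset P_w$.

By minimality, each $v\in Q_w$ has some $u\in X$ with $P_u\cap Q_w=\{v\}$. Choosing one $u$ for each $v$ gives an irredundant set. Thus $|Q_w|\le t-1$, and Bollobás's theorem gives $|X|\le\binom{r+t-1}r$. ∎

**Lemma A.4.** *Let $T\subset\mathcal W$ have size $s\ge1$, and let $J$ be any set of $2s+1$ positive integers. Every $y:\mathcal W\to\mathbb R$ is fitted on $T$ by a polynomial $\sum_{j\in J}c_ja^j$.*

*Proof.* By Descartes' rule of signs, a non-zero polynomial with at most $k$ monomials has at most $k-1$ positive roots, counted with multiplicity. Hence any $s$ of our monomials are linearly independent on $T$, and some combination $p$ of them equals $y$ on $T$.

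Requiring a double root at each point of $T$ imposes $2s$ homogeneous linear conditions. Some non-zero polynomial $q$ with exponents in $J$ satisfies them. By Descartes' rule, these roots have multiplicity exactly two, and $q$ has no other positive root. After a change of sign, $q>0$ on $\mathcal W\setminus T$. Take $p-Lq$ with $L$ large. ∎

*Proof of Proposition 4.5.* Give each context $w$ having $s_w\ge1$ rules a supply of $2s_w+1$ tickets. There are $2R+K$ tickets in total.

While more than $\binom{r+t-1}r$ contexts hold a ticket, use Lemma A.3 to choose an irredundant set of $t$ of them, and remove one ticket from each. Let $F_j$ be the set chosen in round $j$. There are at most $(2R+K)/t$ rounds. Let $U$ be the set of contexts that still hold a ticket at the end, so that $|U|\le\binom{r+t-1}r$.

Fix a target $y$ vanishing off the rules. A context $w\notin U$ with $s_w\ge1$ lies in exactly $2s_w+1$ of the $F_j$. By Lemma A.4, there are coefficients $c_{w,j}$ such that $\sum_{j:\,w\in F_j}c_{w,j}a^j$ fits $y(w,\cdot)$ on the successors of $w$.

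Put $\phi_j(w)=c_{w,j}$ for $w\in F_j\setminus U$, and $\phi_j(w)=0$ otherwise. Then
$$z(w,a)=\sum_ja^j\phi_j(w)+\sum_{u\in U}y(u,a)\,\mathbf 1[w=u]$$
fits $y$ on the rule set. In particular, it is zero on contexts with no rules. By Lemma A.2, each $\phi_j$ and each $\mathbf 1[w=u]$ costs four units of degree $t$. ∎

### A.2 On the context window

*Proof of Proposition 4.7.* In both parts we use $E(a)=(a,a^2,\dots,a^e)$.

(i) Let $\bar E(a)$ consist of the first $t$ coordinates of $E(a)$. The vector of pre-activations of the network has the form
$$(\ell_j(w))_{j\le M}=b'+\sum_{k=1}^rU_k\bar E(w_k),\qquad U_k\in\mathbb R^{M\times t}.$$
Write $x_i$ for $\bar E$ of the $i$-th input token.

For width $M+(r-1)t$, use state blocks $q^1,\dots,q^{r-1}\in\mathbb R^t$ and $v\in\mathbb R^M$, with
$$q^1_i=x_i,\qquad q^k_i=q^{k-1}_{i-1}\ \ (k\ge2),\qquad v_i=U_rx_i+\sum_{k=1}^{r-1}U_{r-k}\,q^k_{i-1}.$$
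For width $rM$, use blocks $v^1,\dots,v^r\in\mathbb R^M$, with
$$v^1_i=U_1x_i,\qquad v^k_i=v^{k-1}_{i-1}+U_kx_i\ \ (k\ge2).$$

In both cases the last block equals $\sum_kU_kx_{i-r+k}$ for $i\ge r$. Give that block the bias $b'$ and the output weights of the network. Give the other blocks zero bias and zero output weights. The matrix $A$ is strictly block triangular with $r$ blocks, so $A^r=0$.

(ii) Let $\lambda=1/(d+3)$ and $A=\lambda I$. A neuron reading the first embedding coordinate holds the value $\xi=\sum_{i=0}^{T-1}\lambda^iw_{T-i}$. If the input ends in the context $u$, then $\xi$ lies in
$$I_u=\Big[\xi_u,\ \xi_u+\tfrac{d+1}{d+2}\lambda^{r-1}\Big],\qquad\xi_u=\sum_{i=0}^{r-1}\lambda^iu_{r-i}.$$
The $\xi_u$ are distinct integer multiples of $\lambda^{r-1}$, so these intervals are disjoint.

Four ReLUs of $\xi$ form a trapezoid that equals $1$ on $I_u$ and $0$ on the other intervals. Use one trapezoid for each context of $f$, and one constant neuron. This gives arbitrary logits on the $K$ contexts, and an arbitrary common logit vector on all the others. Every distribution is a limit of softmax outputs, so the claim follows. ∎

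*Proof of Proposition 4.4.* Let $0<\delta<1$. Let $f'$ be the mixture of $f$, with weight $1-\delta$, and the point mass at $\emptyset$, with weight $\delta$. It has the same rules as $f$, and is within $2\delta$ of it.

On the rules, put
$$y(w,a)=L+\log\frac{f'(a\mid w)}{f'(\emptyset\mid w)},$$
and put $y=0$ elsewhere. Fit $y$ by a window network. Add one constant unit that subtracts $L$ from the logit of every word in $\mathcal W$, and give $\emptyset$ the logit $0$.

The logit of each rule is now exactly $\log\big(f'(a\mid w)/f'(\emptyset\mid w)\big)$. Every other word in $\mathcal W$ has logit at most $-L$. As $L\to\infty$, the softmax therefore tends to $f'$, uniformly on the finite set $\mathcal V^r$. Take $\delta$ small and $L$ large, and apply Proposition 4.7(i). ∎

### A.3 Proof of Theorem 4.1

*Proof of (a).* Propositions 4.4 and 4.5 give (1). Put $\rho=R^{1/n}\ge2$ and $t=\min\{e,\lceil r\rho/32\rceil\}$. We may assume that $K\le R$. Since $r\ge n/2$, the first term of (1) is at most
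$$12R/t\le12R/e+768\rho^r/n.$$

For $\theta>0$ we have $\binom{r+t-1}r\theta^r\le(1+\theta)^{r+t-1}$. Taking $\theta=4/\rho$ and using $t-1\le r\rho/32$, we obtain
$$\binom{r+t-1}r\le(1+\rho/4)^r\exp(r/8)\le(0.85\rho)^r\le3\rho^r/n.$$

Finally, $(n-2)t+1\le n^2\rho\le16\rho^r/n$, because $n^3\le16\cdot2^{n-2}$. Hence
$$m_e(f)\le12R/e+796R^{1-1/n}/n.$$
Together with Proposition 4.7(ii), this proves (a). ∎

For the lower bounds we use two standard tools of parameter counting (compare [14, 18]).

- **Dimension.** Suppose that a map $\mathbb R^p\to\mathbb R^M$ agrees at each point with one of finitely many polynomial maps. If its image is dense, then $p\ge M$. Indeed, more than $p$ polynomials in $p$ variables are algebraically dependent, so otherwise the image lies in finitely many hypersurfaces.
- **Sign patterns** (Warren; Pollack and Roy; see [15, Theorem 6.2.1]). For $M\ge p\ge2$, any $M$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(50\Delta M/p)^p$ sign patterns in $\{-,0,+\}^M$.

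On an input $w$ of length exactly $r$, neuron $j$ of any SSM has pre-activation
$$\ell_j(w)=b_j+\sum_{k=1}^r\big(A^{r-k}BE(w_k)\big)_j.\tag{2}$$

*Proof of (b).* Widths are at least one, so we may assume that $\mu$ exceeds a large absolute constant. Put $N=\lfloor\mu/8\rfloor\le K$.

We will choose a set $X$ of $N$ contexts and distinct words $a_1,a'_1,\dots,a_s,a'_s$, in a sufficiently large vocabulary, with $2Ns\le R$. For an SSM of width $m$, let $D(w,i)$ be the logit of $a_i$ minus the logit of $a_i'$ on input $w\in X$. Then
$$D(w,i)=\sum_{j=1}^mc_{ij}\,\sigma(\ell_j(w))$$
for some $ms$ real numbers $c_{ij}$.

*Case 1: $R/e\le R^{1-1/n}/n$.* Here $N\le R^{r/n}/(4n)$. Take $q=\lceil N^{1/r}\rceil$, $X\subset[q]^r$ and $s=rq$. Then $2Ns\le4rN^{n/r}\le R$. By (2), each $\ell_j$ is a sum of $r$ functions on $[q]$. So $D$ is described by $2ms$ parameters.

*Case 2: $R/e>R^{1-1/n}/n$.* Here $N\le R/(4e)$. Take $q=\lceil\sqrt N\rceil$, $X\subset[q]^2\times\{1\}^{r-2}$ and $s=e$. Then $2Ns\le R$. On $X$, each $\ell_j$ is an affine function of $(E(w_1),E(w_2))$. Counting the embeddings, $D$ is described by $qe+m(2e+1)+me$ parameters.

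In both cases we can add unused parameters so that their number is
$$p=s\big(4m+\lceil\sqrt N\rceil\big).$$
Each $\ell_j(w)$ has degree at most $2$ in the parameters. Once the signs of the $\ell_j(w)$ are fixed, each $D(w,i)$ has degree at most $3$.

*Arbitrary accuracy.* Consider the models with rule set $X\times\{a_1,a_1',\dots,a_s,a_s'\}$. Their log-ratios $\log\big(f(a_i\mid w)/f(a_i'\mid w)\big)$ range over all of $\mathbb R^{Ns}$. As $\epsilon\to0$, the vector $D$ of an $\epsilon$-equivalent SSM converges to these log-ratios. If width $m$ suffices for all these models, the attainable vectors $D$ are dense, so $p\ge Ns$. Hence one of the models needs width at least $(N-\lceil\sqrt N\rceil)/4\ge c_2\mu$.

*Accuracy $1/4$.* Each $\tau\in\{+,-\}^{X\times[s]}$ selects, for each $w$, one word from every pair $\{a_i,a_i'\}$, with $+$ selecting $a_i$. Let $f_\tau(\cdot\mid w)$ be uniform on the $s$ selected words.

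If the sign of $D(w,i)$ is not $\tau(w,i)$, the SSM gives the selected word no more probability than its partner. That pair then contributes at least $1/s$ to the $L_1$ error. So a $\frac14$-equivalent SSM has fewer than $Ns/4$ wrong signs. By the entropy bound for Hamming balls, one sign pattern of $D$ serves at most $2^{0.82Ns}$ choices of $\tau$.

Both $Nm$ and $Ns$ are at most $Np$. Apply the sign-pattern bound first to the $\ell_j(w)$, and then to $D$ for each activation pattern. This shows that $D$ has at most $(150N)^{2p}$ sign patterns. If width $m$ suffices for every $\tau$, then
$$2p\log_2(150N)\ge0.18Ns.$$
For large $N$ this gives $m=\Omega(N/\log N)$, as required. ∎

### A.4 Proof of Theorem 4.2

The next lemma supplies the features used for rules stored in the output weights. It uses tabulation hashing [7], repeated as in a Bloom filter [4].

**Lemma A.5.** *For each $a\in\mathcal W$, let $T_a\subset\mathcal V^r$ have size at most $\kappa$. There is a space $\Phi$, spanned by $O_n\big(\kappa(1+\log d/\log2\kappa)\big)$ units of degree $d$, such that for every $a$ and every $y:\mathcal V^r\to\mathbb R$, some member of $\Phi$ fits $y$ on $T_a$.*

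*Proof.* Put $\beta=\max\{4,\lceil\kappa^{1/(2n)}\rceil\}$, $Q=\beta^{2n}$ and $N=Q/\beta$. Then $\kappa\le Q\le4^{2n}\kappa$.

*The features.* A *hash* is a function $\eta(w)=\sum_k\eta_k(w_k)\bmod N$, where the values $\eta_k(\alpha)$ are independent and uniform in $\{0,\dots,N-1\}$. Its level sets are called *buckets*. Among any two or three distinct contexts, one has a vertex that the others lack. Hence the values of $\eta$ are uniform and 3-wise independent.

To each hash we attach the functions
$$\mathbf 1[\eta(w)=i]\;w_k^{\,j},\qquad0\le i<N,\quad1\le k\le r,\quad0\le j\le8\beta.$$
The integer $\sum_k\eta_k(w_k)$ takes at most $r$ values in each residue class. By Lemma A.1, each attached function costs at most $4r$ units. One hash therefore costs at most $4r^2N(8\beta+1)=O_n(\kappa)$ units.

*Choosing the hashes.* Fix $a$. Call a vertex *heavy* if it belongs to more than $Q/\beta^2$ members of $T_a$. Each position has at most $\beta^2$ heavy vertices. Let $H\subset\mathcal V^r$ consist of the contexts whose vertices are all heavy, and put $T'=T_a\cup H$. Then $|H|\le\beta^{2r}=Q/\beta^2$ and $|T'|\le2Q$.

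We define what it means for a hash to be *good* for $(a,w)$.

- If $w\in H$, we require that no other member of $H$ lies in the bucket of $w$. This fails with probability at most $|H|/N\le1/\beta$.
- If $w\notin H$, fix a vertex $(k,w_k)$ that is not heavy. We require that the bucket of $w$ contains at most $4\beta$ members of $T'\setminus\{w\}$, and that none of them has this vertex.

In the second case, at most $Q/\beta^2$ members of $T'$ have the vertex. One of them other than $w$ enters the bucket with probability at most $1/\beta$. The number of members of $T'\setminus\{w\}$ in the bucket is a sum of pairwise independent indicators, with mean and variance at most $2\beta$. By Chebyshev's inequality, it exceeds $4\beta$ with probability at most $1/(2\beta)$.

In both cases the failure probability is at most $3/(2\beta)\le\beta^{-1/2}$. There are fewer than $(d+1)^n$ pairs $(a,w)$. By the union bound, some collection of
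$$\lfloor2n\log(d+1)/\log\beta\rfloor+1=O_n(1+\log d/\log2\kappa)$$
hashes contains a good hash for every pair. Let $\Phi$ be the span of their units.

*Fitting $y$.* Fix $a$ again, and for each $w$ take a hash $\eta$ that is good for $(a,w)$. For $w\in H$, let $\psi_w$ be the indicator of its bucket. It equals $1$ at $w$ and vanishes on the rest of $H$. For $w\notin H$, with $k$ as above, let
$$\psi_w(x)=\mathbf 1[\eta(x)=\eta(w)]\prod_{\substack{u\in T'\setminus\{w\}\\ \eta(u)=\eta(w)}}(x_k-u_k)^2.$$
This function lies in $\Phi$. It is non-negative, positive at $w$, and zero on $T'\setminus\{w\}$.

First match $y$ on $H$, using the $\psi_w$ with $w\in H$. Next match it on $T_a\setminus H$, using the corresponding $\psi_w$. This does not change the values on $H$. Finally, subtract a large multiple of $\sum_{w\notin T'}\psi_w$, which is zero on $T'$ and positive elsewhere. ∎

*Proof of Proposition 4.6.* Repeatedly delete a vertex that lies in at most $\kappa$ remaining rules, together with those rules. By the definition of degeneracy, this deletes every vertex. List the vertices in the reverse order of deletion. Say that a tuple in $\mathcal V^r\times\mathcal W$ is *owned* by the last of its vertices in this list. Each vertex owns at most $\kappa$ rules.

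Fix a target $y$. Going through the list, we construct a function $z_v$ for each vertex $v$. Writing $y_v=y-\sum_{v'<v}z_{v'}$, we require that

- $z_v=0$ on tuples that do not contain $v$;
- on the tuples containing $v$, the function $z_v$ fits $y_v$ on the rules owned by $v$.

A tuple owned by $v$ is unaffected by all later vertices. Hence $\sum_vz_v$ fits $y$ on the rule set.

*Output vertices.* For $v=(n,a)$, let $T_a$ be the set of contexts of the rules owned by $v$. Take $z_v(w,a')=\mathbf 1[a'=a]\,\phi(w)$, where $\phi\in\Phi$ fits $y_v(\cdot,a)$ on $T_a$. All these functions share the units of Lemma A.5.

*Context vertices.* Let $v=(k,\alpha)$ with $k\le r$. Choose $L_v\ge0$ with $-L_v\le\min y_v$. Let $u$ range over the contexts of the rules owned by $v$, and let $s_u\ge1$ count the owned rules with context $u$.

Since $\sum_u(2s_u+1)\le3\kappa$, there are disjoint sets $J_u\subset[3\kappa]$ of sizes $2s_u+1$. Lemma A.4 gives a polynomial $p_u$, with exponents in $J_u$, that fits $y_v(u,\cdot)+L_v$ on these $s_u$ successors. Take
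$$z_v(w,a)=-L_v\,\mathbf 1[w_k=\alpha]+\sum_u\mathbf 1[w=u]\,p_u(a).$$

For fixed $k$, summing over $\alpha$ gives
$$\sum_\alpha z_{(k,\alpha)}(w,a)=-\sigma\big(L_{(k,w_k)}\big)+\sum_{j=1}^{3\kappa}a^j\phi_{k,j}(w).$$
The sets $J_u$ are disjoint for each $\alpha$, so the contexts in the support of $\phi_{k,j}$ have distinct $k$-th tokens. This support is therefore irredundant. By Lemma A.2, position $k$ costs at most $12\kappa+1$ units of degree $d$. Adding the $r$ positions and the units of $\Phi$ completes the proof. ∎

*Proof of Theorem 4.2.* The upper bound follows from Propositions 4.4 and 4.6.

For the lower bound, take $\mathcal H\subset\mathcal G$ as in Definition 3.2, and let $\nu$ be its number of vertices. Then $|\mathcal H|\ge\kappa\nu/n$. For $(w,a)\in\mathcal H$, consider the logit of $a$ minus the logit of $\emptyset$ on input $w$. By (2), these differences are piecewise polynomial in $m\nu$ parameters, one for each neuron and vertex, with the biases absorbed into the first position.

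The log-ratios $\log\big(f(a\mid w)/f(\emptyset\mid w)\big)$ can be prescribed arbitrarily by models with rule set $\mathcal G$. For $m=m(\mathcal G)$, the attainable differences are therefore dense in $\mathbb R^{\mathcal H}$. Hence $m\nu\ge|\mathcal H|$, and so $m\ge\kappa/n$.

For the last assertion, let $q\ge2$ and take the contexts $[q]^2$. Index the $d=\binom{q^2}2$ words by unordered pairs of contexts, and let each word follow exactly the two contexts in its pair. Then $\kappa\le2$. Let $f$ have this rule set, and let $\epsilon$ be smaller than every positive probability of $f$.

Suppose that an $\epsilon$-equivalent SSM has width $m$ with $q>8^m$. Colour the grid $[q]^2$ by the $N=2^m$ activation patterns. In each column, two of the first $N+1$ cells have the same colour. There are $N\binom{N+1}2\le N^3<q$ choices of a colour and two such rows. So two columns make the same choice, which gives a rectangle whose corners have one colour.

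Let $\{u,u'\}$ and $\{x,x'\}$ be its diagonals, and let $a$ and $a'$ be the words indexed by them. Let $D$ be the logit of $a$ minus that of $a'$. By (2) and the common activation pattern,
$$D(u)+D(u')=D(x)+D(x').$$
But $\epsilon$-equivalence makes both terms on the left positive and both terms on the right negative. This contradiction shows that $m\ge\frac13\log_2q\ge\frac1{12}\log_2d$. ∎

### A.5 Extensions to back-off models and RNNs

*Proof of Proposition 4.8.* Put
$$\lambda_{k,a}(u)=\log\frac{f_k(a\mid u)}{\gamma(u)\,f_{k-1}(a\mid u_2,\dots,u_k)},\qquad u\in\mathcal V^k.$$
This vanishes unless $(u,a)$ is stored. Let $N_{k,a}$ be the size of its support, so that $\sum_{k,a}N_{k,a}\le N$. Up to a term independent of $a$, which the softmax ignores,
$$\log f(a\mid w)=\log f_0(a)+\sum_{k=1}^r\lambda_{k,a}(w_{r-k+1},\dots,w_r).$$

Any $j$ members of $\mathcal V^k$ show at least $j^{1/r}$ distinct tokens in some position. They therefore contain an irredundant set of at least that size. Removing such sets repeatedly splits the support of $\lambda_{k,a}$ into at most
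$$\sum_{j=1}^{N_{k,a}}j^{-1/r}\le2N_{k,a}^{1-1/r}$$
irredundant sets. By Lemma A.2, applied to the last $k$ positions, each set costs four units of degree $d$.

By concavity over the $r(d+1)$ pairs $(k,a)$, the total number of these units is at most
$$8\big(r(d+1)\big)^{1/r}N^{1-1/r}\le12(d+1)^{1/r}N^{1-1/r}.$$
One constant unit supplies $\log f_0$, and Proposition 4.7(i) adds $(r-1)d$ neurons. ∎

Finally, consider the first construction in the proof of Proposition 4.7(i). The blocks $q^k$ are non-negative, and the block $v$ is never fed back. Moving the bias and the ReLU inside the recurrence therefore leaves the logits unchanged. This proves the RNN versions of (1) and Proposition 4.8.
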